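# UNIFORM LIPSCHITZ STABILITY OF THE CENTRAL PATH IN NONLINEAR AND SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine when the central path of the logarithmic barrier is locally Lipschitz in the data, with a constant independent of the barrier parameter. First, we consider twice continuously differentiable nonlinear semidefinite programs, convex or not, whose right-hand sides and linear cost terms are among the perturbed data. The path is locally unique and uniformly Lipschitz if and only if the stationary point is itself locally unique and Lipschitz. Neither unique multipliers nor strict complementarity is assumed. At a local minimizer, both properties are equivalent to three conditions: Robinson's constraint qualification, the strong second order condition at every multiplier, and constant rank on certain "staircase" sets of constraint entries. Second, we consider linear semidefinite programs with strictly feasible primal and dual, whose solutions need not be unique. If any selection of optimal solutions is locally Lipschitz in the right-hand side, uniformly over nearby data, then so are the central optimal solution and the central path. The constants obtained for the path are not explicit.

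**Key words:** Sensitivity analysis, central path, semidefinite programming, degeneracy, constant rank.

**AMS subject classification:** 90C22, 90C31, 90C51.

## 1 Introduction

An interior point method stops near the central path at a small positive barrier parameter μ. Sensitivity information computed at termination therefore describes a point of the path, and this leads to two different questions:

- Is the solution a Lipschitz function of the data?
- Is the central path a Lipschitz function of the data, with one constant for all small μ?

For linear programs, Holder, Sturm, and Zhang [8] bounded the derivatives of the path with respect to the right-hand side by a constant that depends only on the coefficient matrix. Their proof rests on the bound for scaled projections of Dikin, Stewart, and Todd [4, 19, 22]. Nunez and Freund [15] let all the data vary, but their bound grows without limit as μ ↓ 0. Sturm and Zhang [20] showed that the uniform bound fails in semidefinite programming, where the central optimal solution can be discontinuous. These results do not say whether such failures are caused by the barrier or by the program.

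The difficulty is degeneracy. For nonlinear programs, Fiacco [6] treats both questions under independent active gradients, strict complementarity, and a second order condition. Wright and Orban [24] obtain a smooth path for a fixed program with dependent gradients, again under strict complementarity.

More is known about the first question alone. Robinson's strong regularity [17] makes both the solution and its multiplier Lipschitz. When multipliers are not unique, Kojima [11] characterized continuity, and Robinson [18] showed that the Lipschitz property may still fail. Liu [13] and Ralph and Dempe [16] recovered it from Janin's constant rank condition [9]. Characterizations through generalized derivatives are found in [10, 12]. For semidefinite constraints, the explicit characterizations in [14, 21] assume constraint nondegeneracy, which forces a unique multiplier.

We show that, locally, the two questions have the same answer for every twice continuously differentiable nonlinear semidefinite program, provided that the right-hand sides and linear cost terms are free to vary. The proof also gives an explicit answer to the first question that does not assume nondegeneracy. We then treat strictly feasible linear semidefinite programs with multiple solutions. There the central optimal solution is Lipschitz in the right-hand side, uniformly over nearby data, whenever any selection of optimal solutions is.

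Section 2 fixes the notation. Section 3 contains the marginal analysis of nonlinear programs, and Section 4 treats multiple solutions and convergence. Section 5 summarizes the results and their limits.

## 2 Notation and Terminology

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices with a fixed block diagonal structure, equipped with the trace inner product and the Frobenius norm. Consider

$$
(P)_d\qquad \text{minimize } f(x,\theta)+c^Tx\quad\text{subject to}\quad h(x,\theta)=b,\quad G(x,\theta)-B\succeq0 ,
$$

where $x\in\mathbb R^n$, and $f$, $h$, $G$ are twice continuously differentiable with values in $\mathbb R$, $\mathbb R^p$, $\mathbb S$. The data are $d=(\theta,b,B,c)$, and $\|d\|$ is the sum of the four norms. The vector θ may be absent, or it may enter anywhere, for instance in a coefficient matrix. If all blocks have size one, $(P)_d$ is an ordinary nonlinear program.

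Write $A=D_xh$ and $\mathcal A=D_xG$. For $\mu\ge0$, we call $x$ a *μ-center* for $d$ if there are $\pi\in\mathbb R^p$ and $Y,S\in\mathbb S$ such that

$$
\begin{gathered}
\nabla_xf+c=A^T\pi+\mathcal A^*Y,\qquad h=b,\qquad G-B=S,\\
YS=\mu I,\qquad Y\succeq0,\qquad S\succeq0 .
\end{gathered}\tag{2.1}
$$

For $\mu>0$ these are the Lagrange conditions for the barrier $-\mu\ln\det S$. A 0-center is a *stationary point*, and a pair $(Y,S)$ that satisfies the second line with $\mu=0$ is *complementary*. The Hessian in $x$ of $f-\pi^Th-\langle Y,G\rangle$ is denoted by $H$.

Any $(x,\theta,\pi,Y,S)$ that satisfies the second line of (2.1) satisfies the first line for exactly one $(b,B,c)$. We call the resulting $d$ the *induced data*. The solutions of the second line are parameterized by $Z=Y-S\in\mathbb S$ through the standard formula

$$
Y=\tfrac12\left(Z+(Z^2+4\mu I)^{1/2}\right),\qquad S=Y-Z. \tag{2.2}
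$$

Keeping $(x,\theta,\pi,Z)$ fixed while changing μ shows that a μ-center for $d$ is also a $\mu'$-center for some $d'$ with

$$
\|d'-d\|\le\sqrt m\,(1+\|\mathcal A\|)\,\bigl|\sqrt{\mu'}-\sqrt\mu\bigr| . \tag{2.3}
$$

A *frame* is an orthogonal matrix $Q=[q_1,\dots,q_m]$ with the given block structure. When a frame is understood, $X_{ij}$ means $q_i^TXq_j$, and $(i,j)$ ranges over the ordered pairs that lie in a common block. The matrices $Y$ and $S$ in (2.1) are diagonal in a common frame, and their eigenvalues are written $y_i$ and $s_i$. For $\mu>0$, differentiating $Y=\mu S^{-1}$ gives

$$
\delta Y=-\mathcal W\,\delta S,\qquad (\mathcal WX)_{ij}=w_{ij}X_{ij},\qquad w_{ij}=\frac{y_iy_j}{\mu}=\frac{y_i}{s_j}. \tag{2.4}
$$

For a complementary pair, let $\alpha=\{i:y_i>0\}$ and $\gamma=\{i:s_i>0\}$, and let β contain the remaining indices. The counterpart of (2.4) is the cone $\mathcal T(Y,S)$. It consists of the $(\delta Y,\delta S)\in\mathbb S\times\mathbb S$ for which

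- $\delta Y\,S+Y\,\delta S=0$, and
- $(\delta Y_{\beta\beta},\delta S_{\beta\beta})$ is a limit of differences of two complementary pairs indexed by β, with the inherited block structure.

For blocks of size one, the second requirement says that $\delta y_i\,\delta s_i\le0$ for $i\in\beta$.

Let the frame $Q$ diagonalize a complementary pair $(Y,S)$. A *staircase of level λ* for $(Y,S,Q)$ is a set

$$
\mathcal I=\{(i,j):a_i+a_j<\lambda\},\qquad a\in[0,1]^m,\quad a_i=0\ \ (i\in\alpha),\quad a_i=1\ \ (i\in\gamma).
$$

The name describes the shape of $\mathcal I$ once the $a_i$ are sorted. For any $(x,\theta)$ and any frame $Q$, define the linear map

$$
M_{\mathcal I}(x,\theta,Q)\,v=\Bigl(Av,\ \bigl(q_i^T(\mathcal Av)q_j\bigr)_{(i,j)\in\mathcal I}\Bigr).
$$

We use two elementary facts. If the rank of $M_{\mathcal I}$ is constant near a point, the orthogonal projection onto the range of $M_{\mathcal I}^*$ is continuous there. If it is not, the least positive singular value of $M_{\mathcal I}$ tends to zero along some sequence that converges to the point.

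## 3 Marginal Analysis of the Central Path

**Assumption:** Throughout this section, $\bar x$ is a stationary point for $d=0$.

A bar denotes evaluation at $(\bar x,0)$, and $\mathcal M$ is the convex set of multipliers $(\pi,Y)$ of $\bar x$.

We call $\bar x$ *Lipschitz stable* if there are open neighborhoods $U$ of $\bar x$ and $\mathcal D$ of 0 such that each $d\in\mathcal D$ has exactly one stationary point $x^*(d)$ in $U$, and $x^*$ is Lipschitz.

We call the central path *uniformly Lipschitz stable* at $\bar x$ if there are such neighborhoods, and numbers $\bar\mu,L>0$, with the following property. For $d\in\mathcal D$ and $0<\mu<\bar\mu$ there is exactly one μ-center $x(d,\mu)$ in $U$, and $x(\cdot,\mu)$ is Lipschitz with constant $L$.

Both properties are governed by three conditions.

**(R1)** If $Y\succeq0$, $Y\bar S=0$, and $\bar A^T\pi+\bar{\mathcal A}^*Y=0$, then $(\pi,Y)=0$.

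**(R2)** For every $(\pi,Y)\in\mathcal M$, every frame $\bar Q$ that diagonalizes $Y$ and $\bar S$, and every staircase $\mathcal I$ of level at most one for $(Y,\bar S,\bar Q)$, the rank of $M_{\mathcal I}$ is constant near $(\bar x,0,\bar Q)$.

**(R3)** For every $(\pi,Y)\in\mathcal M$, the relations $\bar Av=0$, $(\delta Y,\bar{\mathcal A}v)\in\mathcal T(Y,\bar S)$, and $Hv=\bar A^T\eta+\bar{\mathcal A}^*\delta Y$ imply $v=0$.

Condition (R1) is the dual form of Robinson's constraint qualification [3], and it gives $\bar A$ full row rank. It also keeps the multipliers in (2.1) bounded as $(x,d,\mu)\to(\bar x,0,0)$, since a normalized unbounded sequence would contradict it. Their cluster points lie in $\mathcal M$, which is compact.

**Theorem 3.1** *The following statements are equivalent.*

1. *The point $\bar x$ is Lipschitz stable.*
2. *Conditions (R1), (R2), and (R3) hold.*
3. *The central path is uniformly Lipschitz stable at $\bar x$.*

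The proof is organized around the marginal inequality

$$
\|v\|\le L\bigl(\|Av\|+\|\mathcal Av-\delta S\|+\|Hv-A^T\eta-\mathcal A^*\delta Y\|\bigr). \tag{3.1}
$$

The three terms on the right measure the first order changes in the induced $b$, $B$, and $c$ when $(x,\pi,Y,S)$ moves along $(v,\eta,\delta Y,\delta S)$. We first establish (3.1) at stationary points.

**Lemma 3.1** *Let $(Y,S)$ be complementary. A dense subset of $\mathcal T(Y,S)$ consists of limits*

$$
\lim_{t\downarrow0}\ t^{-1}\bigl(Y_1(t)-Y_2(t),\ S_1(t)-S_2(t)\bigr),
$$

*where $(Y_1,S_1)$ and $(Y_2,S_2)$ are complementary and tend to $(Y,S)$. If $\beta=\emptyset$, every element is such a limit with $(Y_2,S_2)=(Y,S)$.*

*Consequently, if $\bar x$ is Lipschitz stable with constant $L$, then (3.1) holds at every solution of (2.1) with $\mu=0$, $x\in U$, and $d\in\mathcal D$, for all $v$, all η, and all $(\delta Y,\delta S)\in\mathcal T(Y,S)$.*

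**Proof.** Take an element of $\mathcal T(Y,S)$ whose ββ part is $(P_1-P_2,N_1-N_2)$, where $(P_1,N_1)$ and $(P_2,N_2)$ are complementary. The equation $\delta Y\,S+Y\delta S=0$ says that

- $\delta S$ vanishes on $\alpha\times(\alpha\cup\beta)$,
- $\delta Y$ vanishes on $(\beta\cup\gamma)\times\gamma$, and
- $s_j\delta Y_{ij}+y_i\delta S_{ij}=0$ on $\alpha\times\gamma$.

Put $z_i=y_i-s_i$. Define a skew symmetric matrix $K$ by $K_{ij}=(\delta Y_{ij}-\delta S_{ij})/(z_j-z_i)$ when $i$ and $j$ belong to different sets among α, β, γ, and by $K_{ij}=0$ otherwise. For pairs of the first kind, the relations above give $K_{ij}(y_j-y_i)=\delta Y_{ij}$ and $K_{ij}(s_j-s_i)=\delta S_{ij}$. Hence the required curves, written in the frame, are

$$
\begin{aligned}
Y_1&=e^{tK}\operatorname{diag}(Y_{\alpha\alpha}+t\,\delta Y_{\alpha\alpha},\,tP_1,\,0)\,e^{-tK}, &
Y_2&=\operatorname{diag}(Y_{\alpha\alpha},\,tP_2,\,0),\\
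S_1&=e^{tK}\operatorname{diag}(0,\,tN_1,\,S_{\gamma\gamma}+t\,\delta S_{\gamma\gamma})\,e^{-tK}, &
S_2&=\operatorname{diag}(0,\,tN_2,\,S_{\gamma\gamma}).
\end{aligned}
$$

The data induced by $(x+tv,\theta,\pi+t\eta,Y_1,S_1)$ and by $(x,\theta,\pi,Y_2,S_2)$ differ by

$$
t\,\bigl(0,\ Av,\ \mathcal Av-\delta S,\ A^T\eta+\mathcal A^*\delta Y-Hv\bigr)+o(t).
$$

Their stationary points in $U$ differ by $tv$. This gives (3.1) on a dense subset of $\mathcal T(Y,S)$, and so on all of it. **Q.E.D.**

The weights in (2.4) may grow or decay at many different rates. The next lemma shows that those exceeding a given rate form a staircase, and that constant rank permits a passage to the limit. Separating weights by scale is familiar from the layered least squares method of Vavasis and Ye [23].

**Lemma 3.2** *Consider a convergent sequence of solutions of (2.1) with $0<\mu^k\to0$, with limit $(x,\theta,\pi,Y,S)$, and with frames $Q^k\to Q$. Let $\delta S^k\to\delta S$ and $\delta Y^k=-\mathcal W^k\delta S^k$. Let $\tau^k>0$ satisfy $w^k_{ij}=O(\tau^k)$ whenever $\delta S_{ij}\ne0$. Pass to a subsequence on which every limit $\kappa_{ij}=\lim w^k_{ij}/\tau^k$ exists in $[0,\infty]$, and put $\mathcal I=\{(i,j):\kappa_{ij}=\infty\}$.*

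1. *The matrix $\delta S$ vanishes on $\mathcal I$, and $\mathcal I$ is a staircase for $(Y,S,Q)$. Its level may be taken at most one if $\tau^k\ge1$ for all $k$.*
2. *Suppose that $M_{\mathcal I}$ has constant rank near $(x,\theta,Q)$, and that $\bigl((A^k)^T\eta^k+(\mathcal A^k)^*\delta Y^k\bigr)/\tau^k\to g$ for some $\eta^k$. Then $g=A^T\eta+\mathcal A^*\delta Y$ for some η and some $\delta Y$ with $\delta Y_{ij}=-\kappa_{ij}\delta S_{ij}$ outside $\mathcal I$. In particular, if $Av=0$ and $\mathcal Av=\delta S$, then*

$$
g^Tv=-\sum_{(i,j)\notin\mathcal I}\kappa_{ij}\,\delta S_{ij}^2. \tag{3.2}
$$

**Proof.** The choice of $\tau^k$ makes $\delta S$ vanish on $\mathcal I$. The empty set is a staircase of level zero, so suppose that $\mathcal I\neq\emptyset$. Let $t^k$ be the geometric mean of $\tau^k$ and $\min_{\mathcal I}w^k_{ij}$. Then $w_{ij}^k/t^k$ tends to infinity on $\mathcal I$ and to zero elsewhere.

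Set $\ell_i^k=1$ on α, $\ell^k_i=y^k_i$ on β, and $\ell_i^k=\mu^k$ on γ. Each ratio $\ell^k_i/y_i^k$ has a finite positive limit. For large $k$ we therefore have

$$
\mu^k<1,\qquad \mu^k\le\ell^k_i\le1,\qquad \mathcal I=\{(i,j):\ell^k_i\ell^k_j>\mu^kt^k\}.
$$

Fix such a $k$. Then $\mathcal I$ is the staircase with $a_i=\ln\ell_i^k/\ln\mu^k$ and $\lambda=1+\ln t^k/\ln\mu^k$. If $\tau^k\ge1$, then $t^k\ge1$ for large $k$, and so $\lambda\le1$.

For the second statement, subtract from the given sequence the contribution of the entries of $\delta Y^k/\tau^k$ outside $\mathcal I$. These entries converge to $-\kappa_{ij}\delta S_{ij}$. The remainder converges, and it lies in the range of $M_{\mathcal I}(x^k,\theta^k,Q^k)^*$. By constant rank, its limit lies in the range of $M_{\mathcal I}(x,\theta,Q)^*$. This supplies η and the entries of $\delta Y$ on $\mathcal I$. Finally, $g^Tv=\langle\delta Y,\delta S\rangle$, which is (3.2). **Q.E.D.**

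Conversely, every staircase can be reproduced at $\mu=0$. Let $\mathcal I$ be a staircase of level $\lambda\in(0,2]$ for $(Y,S,\bar Q)$. Call an index $i$ *low* if $a_i<\lambda/2$, and *high* otherwise. A pair of low indices belongs to $\mathcal I$, and a pair of high indices does not. For a frame $Q$, $\rho>0$, and $0<\varepsilon<1$, define the *test pair*

$$
Y'=\sum_{i\text{ low}}(y_i+\rho)\,\varepsilon^{a_i}q_iq_i^T,\qquad
S'=\sum_{j\text{ high}}(s_j+\rho)\,\varepsilon^{1-a_j}q_jq_j^T. \tag{3.3}
$$

This pair is complementary, satisfies $Y'+S'\succ0$, and lies within $O(\rho+\|Q-\bar Q\|)$ of $(Y,S)$, uniformly in ε. In the frame $Q$, the cone $\mathcal T(Y',S')$ is the subspace given by

$$
\begin{gathered}
\delta S_{ij}=0\quad(i,j\text{ low}),\qquad \delta Y_{ij}=0\quad(i,j\text{ high}),\\
\delta Y_{ij}=-w'_{ij}\,\delta S_{ij},\qquad w'_{ij}=\frac{y_i+\rho}{s_j+\rho}\,\varepsilon^{a_i+a_j-1}\quad(i\text{ low},\ j\text{ high}).
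\end{gathered}\tag{3.4}
$$

**Lemma 3.3** *If $\bar x$ is Lipschitz stable, then (R1), (R2), and (R3) hold.*

**Proof.** For (R1) we need only that every small $d$ has a feasible point within $O(\|d\|)$ of $\bar x$. Let $(\pi,Y)$ satisfy the hypotheses of (R1), and let $x_t$ be such a point for $d=(0,t\pi,tY,0)$, $t>0$. Feasibility gives

$$
\pi^Th(x_t,0)+\langle Y,G(x_t,0)\rangle\ge t\,(\|\pi\|^2+\|Y\|^2).
$$

The function of $x$ on the left vanishes at $\bar x$, together with its gradient. The left side is therefore $o(t)$, and $(\pi,Y)=0$.

Condition (R3) follows directly from Lemma 3.1.

For (R2), the empty staircase is covered by (R1). A staircase of level $\lambda\in(0,1]$ becomes one of level 1 when each $a_i$ is replaced by $\min\{1,a_i/\lambda\}$, so we take $\lambda=1$. Fix a small ρ and a point $(x,\theta,Q)$ near $(\bar x,0,\bar Q)$. For every ε, the data induced by $(x,\theta,\pi,Y',S')$ lie in $\mathcal D$, and Lemma 3.1 applies. Write $M=M_{\mathcal I}(x,\theta,Q)$.

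Choose $v$, η, and the entries of the symmetric matrix $\delta Y$ on $\mathcal I$ arbitrarily. Set $\delta S_{ij}=(\mathcal Av)_{ij}$ outside $\mathcal I$, and let (3.4) determine the remaining entries. As $\varepsilon\downarrow0$, the weights $w'_{ij}$ tend to infinity on $\mathcal I$ and have finite limits elsewhere. Hence $\delta S$ tends to zero on $\mathcal I$, while the entries of $\delta Y$ outside $\mathcal I$ tend to linear functions of $v$. The matrix $H$ also converges. Taking the limit in (3.1), we obtain a matrix $K$ such that

$$
\|v\|\le L\Bigl(\sqrt2\,\|Mv\|+\operatorname{dist}\bigl(Kv,\ \operatorname{range}M^*\bigr)\Bigr)\qquad\text{for all }v.
$$

Let $N=\ker M$, and let $u$ be a unit right singular vector of $M$ with singular value $\sigma>0$. Counting dimensions gives a unit vector $v\in N+\mathbb Ru$ with $Kv\perp N$. For this $v$ the distance is zero and $\|Mv\|\le\sigma$. So every positive singular value of $M$ is at least $1/(\sqrt2L)$, throughout a neighborhood of $(\bar x,0,\bar Q)$. The rank is therefore locally constant. **Q.E.D.**

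We now carry the marginal inequality to the central path.

**Lemma 3.4** *Suppose that (R1), (R2), and (R3) hold. There is an $L$ such that (3.1) holds at every solution of (2.1) with $\mu>0$ and $(x,d,\mu)$ sufficiently near $(\bar x,0,0)$, for all $v$, η, $\delta S$, and $\delta Y=-\mathcal W\delta S$.*

**Proof.** Otherwise there are solutions with $(x^k,d^k,\mu^k)\to(\bar x,0,0)$, and directions with $\|v^k\|=1$, for which the three terms in (3.1) tend to zero. Pass to a subsequence on which the multipliers converge to some $(\pi,Y)\in\mathcal M$, the frames converge, and $v^k\to v$. Then

$$
\bar Av=0,\qquad \delta S^k\to\delta S=\bar{\mathcal A}v,\qquad (A^k)^T\eta^k+(\mathcal A^k)^*\delta Y^k\to Hv .
$$

Let $\tau^k$ be the largest of 1 and the weights $w^k_{ij}$ with $\delta S_{ij}\neq0$. Suppose that $\tau^k\to\infty$ along a subsequence. By (R2), Lemma 3.2 applies with $g=0$. However, $\kappa_{ij}=1$ for some pair with $\delta S_{ij}\ne0$, which contradicts (3.2).

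So these weights are bounded, and Lemma 3.2 applies with $\tau^k=1$ and $g=Hv$. It gives

$$
Hv=\bar A^T\eta+\bar{\mathcal A}^*\delta Y,\qquad \delta Y_{ij}=-\kappa_{ij}\delta S_{ij}\ \text{ outside }\mathcal I.
$$

We claim that $(\delta Y,\delta S)\in\mathcal T(Y,\bar S)$. In the limiting frame, define

$$
F^k_{ij}=\begin{cases}-\delta Y_{ij}/w^k_{ij},&(i,j)\in\mathcal I,\\ \delta S_{ij},&(i,j)\notin\mathcal I,\end{cases}
\qquad E^k_{ij}=-w^k_{ij}F^k_{ij}.
$$

Then $(E^k,F^k)\to(\delta Y,\delta S)$. Since $s^k_jE^k_{ij}+y^k_iF^k_{ij}=0$, the limit satisfies $\delta Y\,\bar S+Y\delta S=0$.

Moreover, $E^k_{\beta\beta}=-R^2F^k_{\beta\beta}R^2$, where $R$ is the positive diagonal matrix with $R_{ii}^2=y^k_i/\sqrt{\mu^k}$. Split $RF^k_{\beta\beta}R=X_+-X_-$ into its positive and negative semidefinite parts, so that $X_\pm\succeq0$ and $X_+X_-=0$. Then

$$
(E^k_{\beta\beta},F^k_{\beta\beta})=(RX_-R,\ R^{-1}X_+R^{-1})-(RX_+R,\ R^{-1}X_-R^{-1}),
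$$

which is a difference of two complementary pairs. This proves the claim. Now (R3) gives $v=0$, although $\|v\|=1$. **Q.E.D.**

**Proof of Theorem 3.1.** Lemma 3.3 shows that statement 1 implies statement 2.

*Statement 2 implies statement 3.* Choose $r>0$ so that three things hold at every solution of (2.1) with $\|x-\bar x\|\le r$, $\|d\|\le r$, and $0<\mu\le r$: Lemma 3.4 applies, $A$ has full row rank, and the multipliers are uniformly bounded.

Fix μ, and eliminate $S$ and $Y=\mu S^{-1}$ from (2.1). What remains is a square, continuously differentiable system in $(x,\pi)$. Its Jacobian is nonsingular, because a null vector $(v,\eta)$ has $v=0$ by (3.1), and then $\eta=0$ by the rank of $A$. The implicit function theorem gives locally unique branches of solutions. By (3.1) and the bound on the multipliers, $\|D_dx\|\le L'$ on these branches, where $L'$ is independent of μ.

Let $\mathcal D'$ be the open ball about 0 of radius $\min\{r,\,r/(4L')\}$. Start from a solution with $\|x-\bar x\|<r/2$ and $d\in\mathcal D'$, and continue it along a segment in $\mathcal D'$ that begins at $d$. The point $x$ moves less than $r/2$, and the solution stays in a compact set on which $S=\mu Y^{-1}\succ0$. So the continuation reaches the end of the segment. Its result depends continuously on the endpoint, since finitely many implicit function neighborhoods cover the continued arc. Hence the starting solution lies on a branch defined on all of $\mathcal D'$, along which $x$ is Lipschitz with constant $L'$.

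It remains to show that there is only one branch near $\bar x$. Use the coordinates $(x,\theta,\pi,Z)$ of (2.2), and consider the compact convex set

$$
\mathcal N=\{(\bar x,\,0,\,\pi,\,Y-\bar S):(\pi,Y)\in\mathcal M\}.
$$

The induced data are continuous in the coordinates and μ, and they vanish on $\mathcal N$ when $\mu=0$. So $\mathcal N$ has a convex open neighborhood $\mathcal N'$ on which $\|x-\bar x\|<r/2$ and, for all small μ, the induced data lie in $\mathcal D'$.

Fix such a μ, and take the branch $x(\cdot,\mu)$ through one point of $\mathcal N$. The points of $\mathcal N'$ on this branch form a relatively closed set by continuity, and an open set by local uniqueness. Since $\mathcal N'$ is connected, all of it lies on the branch.

By (R1), there are a ball $U$ about $\bar x$, a ball $\mathcal D\subset\mathcal D'$ about 0, and $\bar\mu>0$ such that every solution with $x\in U$, $d\in\mathcal D$, and $\mu<\bar\mu$ has its coordinates in $\mathcal N'$. This proves uniqueness. The branch takes the value $\bar x$ at data of size $O(\sqrt\mu)$, by (2.3). After reducing $\mathcal D$ and $\bar\mu$, we therefore have $x(d,\mu)\in U$, which proves existence.

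*Statement 3 implies statement 1.* Let $x,x'\in U$ be stationary for $d,d'\in\mathcal D$. By (2.3), they are μ-centers for data that tend to $d$ and $d'$ as $\mu\downarrow0$. Hence $\|x-x'\|\le L\|d-d'\|$, which gives both uniqueness and the Lipschitz bound.

In the same way, $\|x(d,\mu)-\bar x\|\le L\|d\|+O(\sqrt\mu)$. A cluster point of $x(d,\mu)$ as $\mu\downarrow0$ is thus feasible and within $L\|d\|$ of $\bar x$. The first paragraph of the proof of Lemma 3.3 now yields (R1). So for small $d$ the multipliers stay bounded, and the cluster point is a stationary point in $U$. **Q.E.D.**

At a local minimizer, (R3) takes a familiar form. The *strong second order condition* [21] holds at $(\pi,Y)\in\mathcal M$ if

$$
v^THv+2\sum_{i\in\alpha,\ j\in\gamma}\frac{y_i}{s_j}\,(\bar{\mathcal A}v)_{ij}^2>0 \tag{3.5}
$$

for every $v\neq0$ such that $\bar Av=0$ and $\bar{\mathcal A}v$ vanishes on $\alpha\times(\alpha\cup\beta)$.

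**Theorem 3.2** *Let $\bar x$ be a local minimizer. The statements of Theorem 3.1 hold if and only if (R1) and (R2) hold and the strong second order condition holds at every multiplier.*

**Proof.** Let $v$ and $\delta Y$ satisfy the relations in (R3), and put $\delta S=\bar{\mathcal A}v$. Then $v$ satisfies the linear restrictions attached to (3.5). Since $v^THv=\langle\delta Y,\delta S\rangle$, the left side of (3.5) equals $\langle\delta Y_{\beta\beta},\delta S_{\beta\beta}\rangle$. This is nonpositive, because complementary pairs satisfy

$$
\langle P_1-P_2,N_1-N_2\rangle=-\langle P_1,N_2\rangle-\langle P_2,N_1\rangle\le0 .
$$

So the strong second order condition implies (R3).

Conversely, suppose that the statements of Theorem 3.1 hold. Robinson's qualification persists at nearby feasible points, so nearby local minimizers are stationary [3]. It follows that $\bar x$ is the only minimizer in a small closed ball. The qualification also makes $\bar x$ a limit of feasible points with $G\succ0$. Hence the minimizers of $f-\mu\ln\det G$ over the feasible points of that ball converge to $\bar x$. For small μ they are interior to the ball, and so they equal $x(0,\mu)$. The restriction of $H+\mathcal A^*\mathcal W\mathcal A$ to $\ker A$ is therefore positive semidefinite at $d=0$.

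Inequality (3.1), with $\delta S=\mathcal Av$, shows that the eigenvalues of this restriction have modulus at least $1/L$ for all small $d$ and μ. By continuity in $d$, they are all at least $1/L$.

Now fix $(\pi,Y)\in\mathcal M$. Keep $\bar x$, π, and the frame, and replace the eigenvalue pairs of $(Y,\bar S)$ by

$$
(y_i,\ \mu/y_i)\text{ on }\alpha,\qquad(\mu^{2/3},\ \mu^{1/3})\text{ on }\beta,\qquad(\mu/s_i,\ s_i)\text{ on }\gamma .
$$

This makes $\bar x$ a μ-center for data that tend to 0 as $\mu\downarrow0$. The weights equal $y_i/s_j$ on $\alpha\times\gamma$, and they tend to zero on $(\beta\cup\gamma)\times(\beta\cup\gamma)$. In the limit, the left side of (3.5) is at least $\|v\|^2/L$ for every $v$ under consideration. **Q.E.D.**

For blocks of size one, the nonempty staircases of level at most one are the nonempty index sets that lie between the support of the multiplier and the active set. This gives the following result.

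**Corollary 3.1** *Let $\bar x$ be a local minimizer of a nonlinear program with inequalities $g_i(x,\theta)\ge B_i$. The statements of Theorem 3.1 hold if and only if*

1. *the Mangasarian–Fromovitz qualification holds,*
2. *the strong second order condition holds at every multiplier, and*
3. *for every set $J$ of active indices that contains the support of some inequality multiplier, the gradients in $x$ of $h$ and of the $g_i$, $i\in J$, have constant rank near $(\bar x,0)$.*

Thus the constant rank hypothesis of [13, 16], once restricted to these sets $J$, is necessary as well as sufficient.

Constant rank qualifications for semidefinite programs have been proposed in [1, 2] for the study of optimality conditions and algorithms. They concern diagonal entries in a frame, or faces of the cone, which correspond to square sets of entries. The next example shows why (R2) includes staircases that are not square.

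**Example:** Minimize $x_1+\xi x_2+\frac12\|x\|^2$ subject to $\operatorname{diag}(x_1,x_2)-B\succeq0$, with a single block of size two. For $\xi\ge0$ we have $\bar x=0$, (R1) holds, and $H=I$. Take the frame $q_1=(\cos\varphi,\sin\varphi)$, $q_2=(-\sin\varphi,\cos\varphi)$. The entries $(1,1)$ and $(1,2)$ have the gradients

$$
(\cos^2\varphi,\ \sin^2\varphi)\qquad\text{and}\qquad\sin\varphi\cos\varphi\,(-1,\ 1),
$$

whose determinant is $\sin\varphi\cos\varphi$. The square sets of entries have ranks one and two in every frame.

If $\xi=1$, the multipliers are the matrices with unit diagonal and off-diagonal entry $t\in[-1,1]$. A staircase that is not square occurs only for $t=\pm1$, where $\varphi=\pm\pi/4$. So (R2) holds. The solution and the path are stable, although the multiplier is not unique.

If $\xi=0$, the only multiplier is $\operatorname{diag}(1,0)$. The staircase $\{(1,1),(1,2),(2,1)\}$ loses rank at $\varphi=0$, so (R2) fails. Indeed, if $B$ has zero diagonal and off-diagonal entry $t\neq0$, the solution satisfies $x_2^3=t^2+t^4/x_2$, and hence $x_2\ge|t|^{2/3}$.

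The following order relation is a counterpart, for simultaneous changes in all the data, of Corollary 3.2 in [8]. We write $x(d,0)=x^*(d)$.

**Corollary 3.2** *If $\bar x$ is Lipschitz stable, then for all small $d,d'$ and all small $\mu,\mu'\ge0$,*

$$
\|x(d,\mu)-x(d',\mu')\|=O\bigl(\|d-d'\|+|\sqrt\mu-\sqrt{\mu'}|\bigr).
$$

**Proof.** By (2.3) and uniqueness, $x(d,\mu)=x(d'',\mu')$ for some $d''$ with $\|d''-d\|=O(|\sqrt\mu-\sqrt{\mu'}|)$. Now apply Theorem 3.1 at $\mu'$. **Q.E.D.**

The square root is needed already for $\min\{x^2/2:x\ge0\}$. We close the section by showing that Theorem 3.1 does not extend to arbitrary self-concordant barriers.

**Example:** Minimize $x_1+\frac12x_2^2+c^Tx$ subject to $s=(x_1-B_1,\ x_1-B_2,\ x_2-B_3)\ge0$. The solution $(\max\{B_1,B_2\},\ \max\{B_3,-c_2\})$ is Lipschitz near $d=0$. Put $u=\ln(s_1/s_2)$ and $z=\ln(s_3/s_1)$, and use the barrier

$$
F(s)=-\ln(s_1s_2s_3)+\varepsilon\sin u\,\sin z .
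$$

In the scaled directions $\delta s_i/s_i$, its derivatives through order three are within $O(\varepsilon)$ of those of the logarithmic barrier. So for a small fixed $\varepsilon>0$, the function $2F$ is a logarithmically homogeneous self-concordant barrier. When $c=0$ and $B_3=0$, the centers for $\mu F$ are characterized by

$$
x_2^2=\mu(1-\varepsilon\sin u\cos z),\qquad
\frac1\mu=\frac{1-\varepsilon\cos u\sin z+\varepsilon\sin u\cos z}{s_1}+\frac{1+\varepsilon\cos u\sin z}{s_2}.
$$

At $B=0$ we have $u=0$, and so $x_2=\sqrt\mu$. Next take

$$
s_1=\mu(1+\varepsilon+e^{\pi/2}),\qquad s_2=e^{-\pi/2}s_1,\qquad s_3=x_2=\sqrt{(1-\varepsilon)\mu}.
$$

These values satisfy both equations whenever $\cos z=1$, which happens along a sequence $\mu\downarrow0$. They correspond to $B=(0,\,s_1-s_2,\,0)$. A change of order μ in the data thus moves the center by order $\sqrt\mu$.

## 4 Multiple Solutions and Convergence Under Parameterization

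The results of [8] allow an optimal set with more than one point. No selection is then continuous in the cost, so we ask for Lipschitz continuity in the right-hand side alone. We specialize $(P)_d$ to the linear pair

$$
\min\{c^Tx:\mathcal A(\theta)x-B\succeq0\},\qquad
\max\{\langle B,Y\rangle:\mathcal A(\theta)^*Y=c,\ Y\succeq0\},
$$

with $d=(\theta,B,c)$ near given data $\bar d=(\bar\theta,\bar B,\bar c)$.

**Assumption:** The map $\mathcal A(\bar\theta)$ is injective, and both programs are strictly feasible at $\bar d$.

For $d$ near $\bar d$ there are strictly feasible $Y^0$ and $S^0$ that depend continuously on $d$. The central path $(x(d,\mu),Y(d,\mu))$ exists and is unique. The identity

$$
\langle Y,S^0\rangle+\langle Y^0,S\rangle=m\mu+\langle Y^0,S^0\rangle
$$

bounds the path and the optimal sets, uniformly for $d$ near $\bar d$ and $\mu\le1$. The path converges as $\mu\downarrow0$ [7]. Its primal limit $x^*(d)$ is the *central optimal solution*, and it belongs to the primal optimal set $\mathcal P^*(d)$.

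We say that a function of $d$ is *Lipschitz in $B$* if, on a neighborhood of $\bar d$, it is Lipschitz in $B$ with a constant independent of θ and $c$.

**Theorem 4.1** *Under the assumption of this section, the following statements are equivalent.*

1. *Some selection $\xi(d)\in\mathcal P^*(d)$ is Lipschitz in $B$.*
2. *The optimal set $\mathcal P^*(d)$ is Lipschitz in $B$ in the Hausdorff distance.*
3. *For every optimal $(x,Y,S)$ at $\bar d$, every frame $\bar Q$ that diagonalizes $Y$ and $S$, and every staircase $\mathcal I$ for $(Y,S,\bar Q)$, of any level, the rank of $M_{\mathcal I}$ is constant near $(x,\bar\theta,\bar Q)$.*
4. *The central path $x(d,\mu)$ is Lipschitz in $B$, with one neighborhood and one constant for all small $\mu>0$.*
5. *The central optimal solution $x^*(d)$ is Lipschitz in $B$.*

**Proof.** Letting $\mu\downarrow0$ shows that 4 implies 5, and 5 trivially implies 1.

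*Statement 1 implies statement 2.* Fix θ. The optimal value $V(B,c)$ is concave in $c$, and its superdifferential is $\mathcal P^*(\theta,B,c)$. So for a unit vector $e$ and small $t>0$,

$$
V(B,c+te)-V(B,c)=\int_0^te^T\xi(\theta,B,c+re)\,dr .
$$

The right side changes by at most $Lt\|B-B'\|$ when $B$ is replaced by $B'$. Dividing by $t$ and letting $t\downarrow0$, we see that the minima of $e^Tx$ over the two optimal sets differ by at most $L\|B-B'\|$. These sets are compact and convex, and $e$ is arbitrary, so the same bound holds for their Hausdorff distance.

*Statement 2 implies statement 3.* The empty staircase and the staircase of all pairs have constant rank, so we may assume that $0<\lambda\le2$. Fix a small ρ and a point $(\theta,Q)$ near $(\bar\theta,\bar Q)$. Let $(Y',S')$ be the test pair (3.3). Then $x$ is optimal for the induced data $B=\mathcal Ax-S'$ and $c=\mathcal A^*Y'$, which are near $(\bar B,\bar c)$ for every ε.

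Write $M=M_{\mathcal I}(x,\theta,Q)$, and let $u$ be a unit right singular vector of $M$ with singular value $\sigma>0$. Let $\delta B$ agree with $\mathcal Au$ on $\mathcal I$ and vanish elsewhere, so that $\|\delta B\|=\sigma$. With $\delta S=\mathcal Av-\delta B$, let $v$ solve

$$
\min\Bigl\{\sum_{i\text{ low},\ j\text{ high}}w'_{ij}\,\delta S_{ij}^2\ :\ \delta S_{ij}=0\text{ for }i,j\text{ low}\Bigr\}.
$$

The vector $u$ is feasible, with value $O(\varepsilon^{\lambda-1})$. The weights on $\mathcal I$ are of strictly larger order. Hence $Mv\to Mu$ as $\varepsilon\downarrow0$, and so

$$
u^Tv=\sigma^{-2}\langle Mu,Mv\rangle\to1. \tag{4.1}
$$

Now fix ε. The Lagrange conditions of this least squares problem give a $\delta Y$ that satisfies (3.4) and $\mathcal A^*\delta Y=0$. By Lemma 3.1, there are complementary pairs $(Y',S')+t(\delta Y,\delta S)+o(t)$. Therefore $x+tv$ is optimal for data

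$$
B_t=B+t\,\delta B+o(t),\qquad c_t=c+o(t).
$$

Statement 2 provides $x_t\in\mathcal P^*(\theta,B,c_t)$ with

$$
\|x_t-x-tv\|\le L\sigma t+o(t). \tag{4.2}
$$

Let $\tilde S=\mathcal Ax_t-B\succeq0$. Since $c_t^Tx_t\le c_t^Tx$, we have

$$
\langle Y',\tilde S\rangle=c^T(x_t-x)\le(c-c_t)^T(x_t-x)=o(t^2).
$$

So $\tilde S_{ii}=o(t^2)$ for every low $i$, and semidefiniteness gives $\tilde S_{ij}=o(t)$ for every low $i$ and every $j$. Each pair in $\mathcal I$ has a low index, and $S'$ vanishes on such pairs. Hence $M(x_t-x)=o(t)$, and so $u^T(x_t-x)=o(t)$.

It follows from (4.2) that $|u^Tv|\le L\sigma$, and (4.1) then gives $\sigma\ge1/L$. This holds for every positive singular value and every $(\theta,Q)$ near $(\bar\theta,\bar Q)$, so the rank is locally constant.

*Statement 3 implies statement 4.* Differentiating (2.1) gives

$$
D_Bx=(\mathcal A^*\mathcal W\mathcal A)^{-1}\mathcal A^*\mathcal W. \tag{4.3}
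$$

Suppose that this derivative is unbounded as $(d,\mu)\to(\bar d,0)$. Then along a sequence there are unit vectors $v^k$ and matrices $\delta B^k\to0$ such that $\delta S^k=\mathcal A^kv^k-\delta B^k$ satisfies $(\mathcal A^k)^*\mathcal W^k\delta S^k=0$.

Pass to a subsequence on which the centers converge to an optimal $(x,Y,S)$, the frames converge, and $v^k\to v$. Then $\delta S^k\to\delta S=\mathcal A(\bar\theta)v$, which is nonzero. Apply Lemma 3.2 with $g=0$ and $\tau^k=\max\{w^k_{ij}:\delta S_{ij}\ne0\}$. The right side of (3.2) is negative, which is a contradiction. So (4.3) is bounded near $(\bar d,0)$, and statement 4 follows. **Q.E.D.**

Differentiating (2.1) in $c$ shows that $D_cY$ is the adjoint of (4.3). So statement 4 is also equivalent to uniform Lipschitz continuity of the standard form path $Y(d,\mu)$ in its own right-hand side $c$.

For a linear program with a fixed matrix, neither the frames nor $\mathcal A$ can move, and statement 3 holds automatically. This recovers the local form of the bound in [8]. With larger blocks the frames rotate, and with a varying matrix $\mathcal A$ changes. Either may destroy constant rank. When this happens, no other selection of optimal solutions is Lipschitz in $B$ either.

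Our last result carries the convergence statements of Theorems 4.1 and 4.3 in [8] to this setting, and it also permits changes in the matrix.

**Corollary 4.1** *Suppose that the statements of Theorem 4.1 hold. For $d$ near $\bar d$ and small $\mu>0$,*

$$
\|x(d,\mu)-x(\bar d,\mu)\|=O\Bigl(\|B-\bar B\|+\frac{\|c-\bar c\|+\|\mathcal A(\theta)-\mathcal A(\bar\theta)\|}{\mu}\Bigr).
$$

*In particular, if $(d,\mu)\to(\bar d,0)$ and the changes in $c$ and $\mathcal A$ are $o(\mu)$, then $x(d,\mu)\to x^*(\bar d)$, however slowly $B$ converges.*

**Proof.** The centers are bounded. So a μ-center for $d$ is a μ-center for $\bar\theta$ once $B$ and $c$ are shifted by $O(\|\mathcal A(\theta)-\mathcal A(\bar\theta)\|)$. The change in $B$ is controlled by Theorem 4.1. For the change in $c$, note that $w_{ij}=\mu/(s_is_j)$ is at least a fixed multiple of μ. Hence $D_cx=-(\mathcal A^*\mathcal W\mathcal A)^{-1}=O(1/\mu)$. **Q.E.D.**

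## 5 Concluding remarks

For smooth nonlinear semidefinite programs whose right-hand sides and linear cost terms are free to vary, the logarithmic central path is uniformly Lipschitz stable exactly when the stationary point is Lipschitz stable. For strictly feasible linear semidefinite programs, the corresponding equivalence holds for right-hand side changes, even when solutions are not unique. In both cases the reason is the same. The weights along the path separate into staircases, and every such staircase also arises at exact solutions for nearby data.

The results are local, and the constant for the path comes from a compactness argument. We have not bounded it in terms of the constant for the solution. We have also not treated other cones, or nonlinear programs whose solutions are not isolated. The second example of Section 3 shows that an extension to other barriers must use more than self-concordance.

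## References

[1] Andreani, R., Haeser, G., Mito, L., and Ramírez, H., *Sequential constant rank constraint qualifications for nonlinear semidefinite programming with algorithmic applications*, Set-Valued and Variational Analysis 31 (2023).

[2] Andreani, R., Haeser, G., Mito, L., Ramírez, H., and Silveira, T., *First- and second-order optimality conditions for second-order cone and semidefinite programming under a constant rank condition*, Mathematical Programming 202 (2023) 473–513.

[3] Bonnans, J. and Shapiro, A., *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[4] Dikin, I., *Iterative solution of problems of linear and quadratic programming*, Soviet Mathematics Doklady 8 (1967) 674–675.

[5] Fiacco, A. and McCormick, G., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968. (Source of the argument for the convergence of barrier minimizers used in the proof of Theorem 3.2.)

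[6] Fiacco, A., *Sensitivity analysis for nonlinear programming using penalty methods*, Mathematical Programming 10 (1976) 287–311.

[7] Halická, M., de Klerk, E., and Roos, C., *On the convergence of the central path in semidefinite optimization*, SIAM Journal on Optimization 12 (2002) 1090–1099.

[8] Holder, A., Sturm, J., and Zhang, S., *Marginal and parametric analysis of the central optimal solution*, INFOR 39 (2001) 394–415.

[9] Janin, R., *Directional derivative of the marginal function in nonlinear programming*, Mathematical Programming Study 21 (1984) 110–126.

[10] Klatte, D. and Kummer, B., *Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities*, SIAM Journal on Optimization 16 (2005) 96–119.

[11] Kojima, M., *Strongly stable stationary solutions in nonlinear programs*, in *Analysis and Computation of Fixed Points*, S. Robinson ed., Academic Press, 1980, 93–138.

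[12] Levy, A., Poliquin, R., and Rockafellar, R., *Stability of locally optimal solutions*, SIAM Journal on Optimization 10 (2000) 580–604.

[13] Liu, J., *Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections*, SIAM Journal on Control and Optimization 33 (1995) 1040–1060.

[14] Mordukhovich, B., Nghia, T., and Rockafellar, R., *Full stability in finite-dimensional optimization*, Mathematics of Operations Research 40 (2015) 226–252.

[15] Nunez, M. and Freund, R., *Condition measures and properties of the central trajectory of a linear program*, Mathematical Programming 83 (1998) 1–28.

[16] Ralph, D. and Dempe, S., *Directional derivatives of the solution of a parametric nonlinear program*, Mathematical Programming 70 (1995) 159–172.

[17] Robinson, S., *Strongly regular generalized equations*, Mathematics of Operations Research 5 (1980) 43–62.

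[18] Robinson, S., *Generalized equations and their solutions, part II: Applications to nonlinear programming*, Mathematical Programming Study 19 (1982) 200–221.

[19] Stewart, G., *On scaled projections and pseudoinverses*, Linear Algebra and Its Applications 112 (1989) 189–193.

[20] Sturm, J. and Zhang, S., *On sensitivity of central solutions in semidefinite programming*, Mathematical Programming 90 (2001) 205–227.

[21] Sun, D., *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Mathematics of Operations Research 31 (2006) 761–776.

[22] Todd, M., *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Operations Research 38 (1990) 1006–1018.

[23] Vavasis, S. and Ye, Y., *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming 74 (1996) 79–120.

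[24] Wright, S. and Orban, D., *Properties of the log-barrier function on degenerate nonlinear programs*, Mathematics of Operations Research 27 (2002) 585–613.
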